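# Counting the Distance Computations of Pruned k-means++ in MapReduce

Claude

*Autonomous unpublished manuscript*

**Abstract**—The MapReduce k-means++ method of Xu et al. uses the triangle inequality to skip distance computations in its mappers and in its weighted reducer. The saving has been measured, but to our knowledge no general bound better than $nk$ is known for $n$ points and $k$ centers. This paper determines it in terms of a packing number $\kappa$, which is constant in fixed dimension. For unit weights and $2\le\kappa\le k$, the worst-case expected number of point-to-center distances is $\Theta(n\kappa\log k/\log\kappa)$, whatever the aspect ratio. For $\kappa<k$ and $n\ge\max(k^2,6k)$, no algorithm that uses distance queries and has a finite approximation ratio does asymptotically better. Weights change the answer. In fixed dimension $d$, with average weight at most $W$ and $n\ge2k$, the worst case is $n\min(k,W^{d/(d+2)})$ up to a factor $O(\log k)$. We also give an improved rule that samples weighted k-means++ exactly and depends only logarithmically on $W$.

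**Index Terms**—k-means++; MapReduce; Pruning; Distance Queries

## 1 Introduction

The k-means++ initialization [2] chooses each center with probability proportional to its squared distance from the earlier centers. A direct implementation computes about $nk$ distances. Xu et al. [1] run it in every mapper, and then run a weighted version in a reducer. To make both phases cheaper, they skip a point whenever the new center is far from the center that currently represents it. In the mappers this saved 96% of the distances on their synthetic data, but less than 19% on their image data.

This paper asks how much the rule saves in general, and whether any other method could save more.

It is tempting to expect a large saving whenever the dimension is low, but there are three obstacles: (1) a point is compared with all centers that fall near its representative, and these centers may be packed arbitrarily densely; (2) the distance from a point to the centers may pass through arbitrarily many scales; (3) geometry alone is not enough, since with uniformly sampled centers the same rule can compute $\Omega(nk)$ distances on a line.

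Our main idea is to exchange the roles of the point and the center. If choosing $y$ forces a computation at $x$, we charge that computation to the event that $x$ is chosen instead. The centers charged in this way are well separated, so a packing argument applies to them.

The results are as follows. All upper bounds are in expectation and exclude an additive $O(k^2)$ term for distances among centers and candidate centers.

- For unit weights and packing number at most $\kappa$, the rule computes $O(n\kappa\log k/\log\kappa)$ distances in any metric space (Theorem 1). This is tight for $2\le\kappa\le k\le n$ (Theorem 4).
- For $2\le\kappa<k$ and $n\ge6k$, the same lower bound holds for every distance-query algorithm with a finite approximation ratio (Theorem 5).
- For weights at least 1 with average at most $W$, in fixed dimension $d$, the rule computes $O(nW^{d/(d+2)}\log k)$ distances (Theorem 2). The exponent cannot be lowered (Theorem 6).
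- For the same weights, an improved rule samples k-means++ exactly with $O(n\kappa\log(kW)/\log\kappa)$ distances (Theorem 3).

Section 2 discusses earlier work, and Section 3 defines the rule. Section 4 analyzes the Mapper phase. Section 5 analyzes and improves the Reducer phase. Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Related Work

The pruning test was used to accelerate Lloyd's iteration by Phillips [3] and Elkan [4]. It was applied to k-means++ by Xu et al. [1], Raff [5], and Rodríguez Corominas et al. [6]. These studies evaluate the saving experimentally, and [5] states the worst case as $O(nk)$.

The closest analysis is that of Charikar et al. [7]. They prove that k-means++ on the line makes $O(n\log n)$ distance updates in expectation. Every update requires a distance computation, so Theorem 1 improves this count to $O(n\log k)$ and extends it to all metrics with bounded packing number. It also counts the computations that lead to no update, which are the main difficulty here. Other fast seeding methods use rejection sampling and approximate nearest neighbors [8], [9]. They sample from an approximation of the k-means++ distribution. Our improved rule borrows rejection sampling from [8] and the use of several pivots from Vidal [10].

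Scale-by-scale packing arguments are standard for nearest neighbor search and farthest-first traversal [11], [12]. Lemma 2 is related to the potential argument of [7] and to the ball-halving argument of Karger and Ruhl [13].

In general metrics, approximate clustering needs $\Omega(nk)$ distance queries [14], [15]. Theorem 5 uses a multilevel form of the planted-outlier construction of [15] to obtain the correct bound for each packing number. Krauthgamer and Lee [16] prove related lower bounds for a single nearest neighbor query.

## 3 Preliminaries

### 3.1 Problem and Notation

The input is a collection $X$ of $n$ points in a metric space with distance $\delta$. Several points may share a location. Each point has a weight $w(x)\ge1$, and the total weight is at most $Wn$. In a mapper all weights are 1 and $W=1$. In the reducer, $X$ consists of the mappers' centers, weighted by their cluster sizes.

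We assume $2\le k\le n$. Logarithms are binary, and $L=\log(kW)\ge1$. The closed ball $B(y,r)$ consists of the points of $X$ within distance $r$ of $y$.

**Definition 1:** For an integer $\kappa\ge2$, the input has *packing number at most* $\kappa$ if no ball $B(y,20r)$, with $y\in X$ and $r>0$, contains more than $\kappa$ points whose pairwise distances exceed $r$.

In Euclidean or doubling dimension $d$, we can take $\kappa=2^{O(d)}$.

### 3.2 Pruned k-means++

Each point $x$ stores a center $o(x)$ and the distance $S(x)=\delta(x,o(x))$.

**Algorithm 1: Pruned k-means++ with threshold $\theta$**

1. Choose $c_1$ uniformly or in proportion to weight. For all $x$, set $o(x)=c_1$ and compute $S(x)$.
2. While there are fewer than $k$ centers and some $S(x)>0$:
   - Choose a center $c$ with probability proportional to $w(c)S(c)^2$, and compute its distances to the earlier centers.
   - For each $x$ with $\delta(o(x),c)<\theta S(x)$, compute $\delta(x,c)$. If it is less than $S(x)$, update $o(x)$ and $S(x)$.

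We call each point-to-center computation a *test*, and write $T$ for the number of tests. The algorithm computes fewer than $k^2/2$ other distances. As in [1], our cost measure is the number of distances rather than the running time.

The rule printed in [1, Theorem 2 and Corollary 1] has $\theta=\sqrt2$, because it applies the triangle inequality to squared distances. It can miss an update, for example when $o(x)=0$, $x=1$ and $c=1.5$. The exact rule has $\theta=2$. Our results hold for every $\theta\in[\sqrt2,2]$, so they cover both.

Let $D_t(x)$ be the true distance from $x$ to $\{c_1,\dots,c_t\}$, and let $\mathcal F_t$ be the history after $t$ centers.

**Lemma 1:** After $t$ centers, $D_t(x)\le S(x)\le D_t(x)/(\theta-1)$. If $x$ is tested against $c_{t+1}$, then $\delta(x,c_{t+1})<6D_t(x)$. Moreover, with $Z_t=\sum_xw(x)S(x)^2$ and $q_t(x)=D_t(x)^2/Z_t$,
$$w(x)q_t(x)\le\Pr[c_{t+1}=x\mid\mathcal F_t]\le6\,w(x)q_t(x).\tag{1}$$

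*Proof:* If $x$ was tested against a center $c$, then $S(x)\le\delta(x,c)$ afterwards. If it was skipped, then $\delta(x,c)\ge\delta(o(x),c)-S(x)\ge(\theta-1)S(x)$. Since $S(x)$ never increases, the first claim follows. A test implies $\delta(x,c)<(\theta+1)S(x)$. The other claims follow because $(\theta+1)/(\theta-1)$ and $(\theta-1)^{-2}$ are both at most $3+2\sqrt2<6$. □

If the algorithm stops early, we set $q_t=0$ from then on.

## 4 Pruning in the Mapper Phase and Theoretical Analysis

The lemmas of this section allow arbitrary weights, so that Section 5 can reuse them. Lemmas 2 and 3 need only that (1) holds for some $Z_t$ determined by $\mathcal F_t$.

### 4.1 Levels

**Definition 2:** A point $y$ has *level* $j\in\mathbb Z$ at time $t$ if $2^{j-1}<D_t(y)\le2^j$. A point with $D_t(y)=0$ has no level.

Levels never increase. Table 1 lists the other symbols. Sums over $t$ run from 1 to $k-1$.

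**TABLE 1: Symbols and Definitions**

| Symbol | Definition |
|---|---|
| $m(y,r)$ | total weight of $B(y,r)$ |
| $M(y,r)$ | $\max\{m(y,r),\,n/k\}$ |
| $\pi_j(y)$ | probability that $y$ ever has level $j$ |
| $Q_j(y)$ | sum of $q_t(y)$ over the times at which $y$ has level $j$ |
| $Q(y)$ | $\sum_jQ_j(y)$ |
| $a_j(y)$ | $M(y,2^{j-2})\,\mathbb E Q_j(y)$ |
| $\rho_{j,i}(y)$ | $M(y,2^{j+i+3})/M(y,2^{j-2})$, for $i\ge-3$ |

Summing the left side of (1) over all points and times gives
$$\sum_yQ(y)\le\sum_yw(y)Q(y)\le k.\tag{2}$$

We first show that an average point visits few levels.

**Lemma 2:** $\sum_{y,j}\pi_j(y)=O(nL)$ and $\sum_{y,j}w(y)\pi_j(y)=O(WnL)$.

*Proof:* Fix $y$. If it has level $j$ at time $t$, put $u_t=m(y,2^{j-1})$. If it has no level, put $u_t=0$. The sequence $u_t$ is nonincreasing.

The point leaves level $j$ exactly when $c_{t+1}\in B(y,2^{j-1})$. We call this an *exit*. Every $x$ in that ball has $D_t(x)<2D_t(y)$, so by (1),
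$$\Pr[\text{exit}\mid\mathcal F_t]\le24\,u_tq_t(y).\tag{3}$$
Hence the expected number of exits with $u_t\le n/k$ is at most $24(n/k)\mathbb EQ(y)$.

We claim that, given $\mathcal F_t$ and an exit, $u_{t+1}\le u_t/2$ with probability at least $1/192$. This is certain if $m(y,2^{j-2})\le u_t/2$. Otherwise let $r\le2^{j-2}$ be the least radius with $m(y,r)>u_t/2$. Every $x\in B(y,r)$ has $D_t(x)>D_t(y)/2$. The next center therefore lies in $B(y,r)$ with probability at least $u_tq_t(y)/8$. In that case $D_{t+1}(y)\le r$, so $u_{t+1}$ is either zero or the weight of a ball of radius less than $r$. Thus $u_{t+1}\le u_t/2$, and comparison with (3) proves the claim.

Since $u_1\le Wn$, at most $L+1$ halvings start from a value above $n/k$. The expected number of exits with $u_t>n/k$ is therefore at most $192(L+1)$. The number of levels visited exceeds the number of exits by at most one, so
$$\sum_j\pi_j(y)\le1+192(L+1)+24(n/k)\,\mathbb EQ(y).$$
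Sum over $y$, with or without weights, and apply (2). □

Call a level $j$ *steep* for $(y,i)$ if $\rho_{j,i}(y)>\sqrt\kappa$.

**Lemma 3:** $\sum_{y,j}a_j(y)=O(nL)$. For each $y$ and $i\ge-3$, at most $2(i+5)L/\log\kappa$ levels are steep.

*Proof:* While $y$ has level $j$, every $x\in B(y,2^{j-2})$ has $D_t(x)>D_t(y)/2$. The conditional probability of an exit is then at least $m(y,2^{j-2})q_t(y)/4$. The expected number of exits from level $j$ is at most $\pi_j(y)$, so $m(y,2^{j-2})\,\mathbb EQ_j(y)\le4\pi_j(y)$. Therefore
$$a_j(y)\le4\pi_j(y)+(n/k)\,\mathbb EQ_j(y).$$
Lemma 2 and (2) give the first claim.

The function $j\mapsto\log M(y,2^j)$ is nondecreasing, and its total increase is at most $L$. Each increment appears in $i+5$ of the terms $\log\rho_{j,i}(y)$, so these terms sum to at most $(i+5)L$. A steep level contributes more than $\frac12\log\kappa$. □

### 4.2 Theoretical Analysis

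Let $T_i$ count the tests of a point $x$ against a center $c_{t+1}$ in which, at time $t$, the level of $x$ minus the level of $c_{t+1}$ equals $i$. By Lemma 1, a test implies $D_t(c_{t+1})<7D_t(x)$. Hence $i\ge-3$, and
$$T=n+\sum_{i\ge-3}T_i.$$
The difficult tests are those with large $i$, where the center is chosen at a much finer scale than that of $x$. The next lemma handles them by exchanging the two roles.

**Lemma 4:** For every $i\ge-3$,
$$\mathbb ET_i\le6\sum_{y,j}w(y)\min\left\{4^{1-i}\kappa\,\pi_j(y),\ \rho_{j,i}(y)\,a_j(y)\right\}.$$

*Proof:* Fix $y$ and $j$. If $y$ has level $j$ at time $t$, let $A_t$ be the set of points in $B(y,6\cdot2^{j+i})$ that have level $j+i$ at time $t$. Otherwise let $A_t$ be empty. Put
$$G_j(y)=\mathbb E\sum_tq_t(y)\,|A_t|.$$
If $y$ is chosen while at level $j$, Lemma 1 shows that it contributes at most $|A_t|$ tests to $T_i$. By (1), $\mathbb ET_i\le6\sum_{y,j}w(y)G_j(y)$. We bound $G_j(y)$ in two ways.

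First, $|A_t|\le M(y,2^{j+i+3})$ because weights are at least 1. This gives $G_j(y)\le\rho_{j,i}(y)a_j(y)$.

Second, each $x\in A_t$ has $D_t(x)>2^{i-1}D_t(y)$. By (1) and $w(x)\ge1$,
$$q_t(y)\le4^{1-i}q_t(x)\le4^{1-i}\Pr[c_{t+1}=x\mid\mathcal F_t].$$
Summing over $x\in A_t$ and over $t$ gives
$$G_j(y)\le4^{1-i}\,\mathbb E\,\bigl|\{t:c_{t+1}\in A_t\}\bigr|.\tag{4}$$
Every center counted in (4) is more than $r=2^{j+i-1}$ away from all earlier centers, and it lies in $B(y,12r)$. There are thus at most $\kappa$ of them. There are none unless $y$ visits level $j$. Hence $G_j(y)\le4^{1-i}\kappa\pi_j(y)$. □

**Theorem 1:** On any input with unit weights and packing number at most $\kappa$, Algorithm 1 satisfies
$$\mathbb ET=O\!\left(\frac{n\kappa\log k}{\log\kappa}\right).$$

*Proof:* Here $L=\log k$. In Lemma 4, use the first bound at the steep levels. By Lemma 3, they contribute $O(4^{-i}(i+5)\,n\kappa L/\log\kappa)$ in total.

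At any other level, bound the minimum by the geometric mean:
$$\sqrt{4^{1-i}\kappa\,\pi_j(y)\cdot\sqrt\kappa\,a_j(y)}\le2^{-i}\kappa^{3/4}\bigl(\pi_j(y)+a_j(y)\bigr).$$
By Lemmas 2 and 3, these levels contribute $O(2^{-i}\kappa^{3/4}nL)$.

Both estimates are summable over $i\ge-3$, and $\kappa^{3/4}=O(\kappa/\log\kappa)$. □

## 5 Improved Pruning in the Reducer Phase

### 5.1 The Cost of Weights

In the reducer, a light point may be tested against many heavy centers before it is likely to be chosen itself. The following bound limits this effect.

**Theorem 2:** Let $X\subset\mathbb R^d$ have weights at least 1 and average weight at most $W$. Then Algorithm 1 satisfies
$$\mathbb ET=O_d\!\left(n\min\{k,\ W^{d/(d+2)}\log k\}\right).$$

*Proof:* We always have $T\le nk$. This proves the claim if $W\ge k^3$, so assume $W<k^3$. Then $L=O(\log k)$.

Since $\kappa=O_d(1)$, Lemmas 2 and 4 give $\mathbb ET_i=O_d(4^{-i}WnL)$.

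For a second estimate, fix a point $x$ and a level $s$. Consider the tests in $T_i$ made on $x$ while it has level $s$. Their centers lie in $B(x,6\cdot2^s)$, and their pairwise distances exceed $2^{s-i-1}$. By volume, there are $O_d(2^{id})$ of them. Lemma 2 now gives $\mathbb ET_i=O_d(2^{id}nL)$.

Use the second estimate when $2^{i(d+2)}\le W$, and the first otherwise. Both geometric sums are $O_d(W^{d/(d+2)}nL)$. □

### 5.2 The Improved Rule

Theorem 6 will show that the power of $W$ really occurs. To remove it, we test $x$ only if the new center might halve $S(x)$, judging from all distances already known at $x$. Rejection sampling then restores the exact distribution.

Let $K(x)$ be the set of centers against which $x$ has been tested, and let $S(x)=\min_{p\in K(x)}\delta(x,p)$.

**Algorithm 2: Improved pruned k-means++**

1. Choose $c_1$ in proportion to weight, and test all points against it.
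2. While there are $t<k$ centers and some $S(x)>0$:
   - Draw $c$ with probability proportional to $w(c)S(c)^2$, and compute its distances to all centers. Accept it with probability $D_t(c)^2/S(c)^2$. Repeat until a point is accepted as $c_{t+1}$.
   - Test $x$ against $c_{t+1}$ if and only if $|\delta(x,p)-\delta(p,c_{t+1})|<S(x)/2$ for every $p\in K(x)$.

**Theorem 3:** Let $X$ have packing number at most $\kappa$, weights at least 1, and average weight at most $W$. Algorithm 2 has exactly the output distribution of weighted k-means++. Its expected total number of distance computations is
$$O\!\left(\frac{n\kappa\log(kW)}{\log\kappa}+k^2\right).$$

*Proof:* A center skipped by $x$ is at distance at least $S(x)/2$ from $x$. Hence $D_t(x)\le S(x)\le2D_t(x)$ throughout.

An accepted point has probability proportional to $w(c)D_t(c)^2$, so the distribution is exact. In particular, (1) holds with $Z_t=\sum_xw(x)D_t(x)^2$, with equality on the left. Each draw is accepted with probability at least $1/4$. The draws therefore cost at most $2k^2$ distances in expectation.

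Suppose $x$ has level $j$ and is tested against $c=c_{t+1}$. Taking $p$ to be the nearest member of $K(x)$ gives
$$\delta(x,c)<\tfrac52S(x)\le5D_t(x)\le20\cdot2^{j-2}.$$
For every earlier $p\in K(x)$, we also have
$$\delta(p,c)>\delta(x,p)-S(x)/2\ge S(x)/2>2^{j-2}.$$
Thus $x$ is tested at most $\kappa$ times at level $j$.

Such a center also lies in $B(x,2^{j+3})$ and has $D_t(c)\le6D_t(x)$. The conditional probability of a test is therefore at most $36\,m(x,2^{j+3})q_t(x)$. So the expected number of tests of $x$ at level $j$ is at most $36\rho_{j,0}(x)a_j(x)$.

Use the bound $\kappa$ at the levels that are steep for $(x,0)$, and the last bound at the others. By Lemma 3, the total is $O(n\kappa L/\log\kappa+\sqrt\kappa\,nL)$, which is $O(n\kappa L/\log\kappa)$. □

## 6 Lower Bounds

### 6.1 Tightness in the Mapper Phase

Consider strings of length $h$ over an alphabet of size $\kappa$. Give two different strings distance $20^{-i}$, where $i$ is the length of their longest common prefix. This is an ultrametric: in every triangle, the two longest sides are equal.

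Its packing number is at most $\kappa$. Indeed, points as in Definition 1 have all their distances in $(r,20r]$. They are therefore equidistant, so they have pairwise different digits at one position.

**Theorem 4:** For $2\le\kappa\le k\le n$, there is a unit-weight input with packing number at most $\kappa$ on which every run of Algorithm 1 has $T\ge n\kappa\log k/(16\log\kappa)$.

*Proof:* Let $h=\lfloor\log_\kappa k\rfloor$, and place at least $n/(2\kappa^h)$ points on each string. If $\delta(x,c)<S(x)$, then $\delta(o(x),c)=S(x)$, so $x$ is tested. Hence $o(x)$ is always a nearest center. Since $\kappa^h\le k$, every string eventually receives a center.

Fix a prefix of length $i<h$. Order its $\kappa$ one-digit extensions by the time at which they first receive a center. Suppose extension $s\ge2$ receives its first center $c$. Every point $x$ in extensions $s,\dots,\kappa$ has $S(x)=20^{-i}=\delta(o(x),c)$ and is tested. This prefix accounts for at least $\binom\kappa2n/(2\kappa^{i+1})$ tests.

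Different prefixes account for different centers. Summing over all prefixes gives $T\ge nh(\kappa-1)/4$. Finally, $h\ge\frac12\log_\kappa k$ and $\kappa-1\ge\kappa/2$. □

### 6.2 Optimality Among All Algorithms

A *distance-query algorithm* learns about its input only by asking for distances between pairs of points. It outputs at most $k$ input points. If it has a finite approximation ratio, it must return a solution of cost zero whenever one exists.

**Theorem 5:** Let $2\le\kappa<k$ and $n\ge6k$. Consider unit-weight inputs with packing number at most $\kappa$ and at most $k$ distinct locations. Suppose a randomized distance-query algorithm returns a solution of cost zero with probability at least $2/3$ on each of them. Then on one of them it makes at least $n\kappa\log k/(64\log\kappa)$ queries in expectation.

*Proof:* Let $h=\lfloor\log_\kappa(k-1)\rfloor$, so that $h\ge\frac12\log_\kappa k$. Give the points independent uniform strings of length $h$, and run the algorithm. Call a point *matched* if a query between it and another point returns zero.

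We first show that many points are matched. Form a second input by appending one digit to every string. The digit is 1 for a single uniformly chosen point $x^*$, and 0 for all others. This input has packing number at most $\kappa$ and at most $k$ locations. Every solution of cost zero contains $x^*$.

With the same random bits, the two runs agree unless $x^*$ is matched in the first run. Success on the second input therefore requires that $x^*$ be matched or output in the first run. Since $x^*$ is independent of that run,
$$\mathbb E[\text{number of matched points}]\ge2n/3-k\ge n/2.\tag{5}$$

We now show that matching is expensive. Answer each query of the first run by comparing the two strings from left to right, stopping at the first difference. All digits are initially *hidden*. Call a comparison a *probe* if at least one of its two digits is hidden. Digits are revealed by two rules:

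- If a probe finds equal digits, call it a *hit* and reveal both.
- Once a hidden digit has taken part in at least $\kappa/2$ failed probes, reveal it.

All $h$ digits of a matched point end up revealed.

Condition on the algorithm's random bits and on the comparisons and revealed values so far. The digits are then uniform subject to the revealed values and the inequalities from failed probes. A hidden digit occurs in fewer than $\kappa/2$ of these inequalities. Given all other digits, it is therefore uniform on at least $\lfloor\kappa/2\rfloor+1$ values. Hence each probe is a hit with conditional probability at most $\min(1/2,\,2/\kappa)$.

Let $Y$, $P$ and $H$ count queries, probes and hits. We may assume $\mathbb EY<\infty$. A query contains at most one failed probe, so $P\le Y+H$. Since $H\le nh$ and $\mathbb EH\le\mathbb EP/2$, we get $\mathbb EP\le2\,\mathbb EY$.

At most $2H+4P/\kappa$ digits are revealed. The expectation of this quantity is at most $8\,\mathbb EP/\kappa\le16\,\mathbb EY/\kappa$. By (5), it is at least $nh/2$. Thus $\mathbb EY\ge n\kappa h/32$, and some fixed input attains this bound. □

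For $\kappa<k$ and $n\ge\max(k^2,6k)$, the distances between centers are absorbed in the bound of Theorem 1. In this range Algorithm 1 is worst-case optimal, up to an absolute constant, among all algorithms covered by Theorem 5.

### 6.3 Tightness of the Exponent in the Reducer Phase

**Theorem 6:** For integers $d,W\ge1$ and $n\ge2k$, there is an input in $\mathbb R^d$ with weights in $\{1,W\}$ on which Algorithm 1 has
$$\mathbb ET=\Omega_d\!\left(n\min\{k,\ W^{d/(d+2)}\}\right).$$

*Proof:* Let $g\ge0$ be the largest integer with $g^d\le k$ and $g^{d+2}\le W/(72d)$. If $g<4$, the claim follows from $T\ge n$. Otherwise $G=g^d$ is $\Theta_d(\min\{k,W^{d/(d+2)}\})$.

Place $\lfloor n/(2G)\rfloor\ge n/(4G)$ points of weight $W$ at each location of the grid $\{1,\dots,g\}^d$. At least $n/2$ points remain. Give them weight 1, and place them all at one location at distance $2g\sqrt d$ from a grid point. Their distance to every grid point lies between $g\sqrt d$ and $3g\sqrt d$, and so exceeds the diameter of the grid. As long as all centers are on the grid, each new center tests all of these points.

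The first center is on the grid with probability at least $1/4$, whether it is chosen uniformly or by weight. Suppose there are at most $G/2$ centers, all on the grid. The unused grid locations have total weight at least $Wn/8$, and their points have $S\ge1$. The next center is thus off the grid with probability at most $72dg^2/W$.

By a union bound and the choice of $g$, the first $\lfloor G/2\rfloor$ centers are all on the grid with probability at least $1/8$. In that case $T\ge\lfloor G/2\rfloor\,n/2$. □

### 6.4 Two Simpler Variants

Theorem 1 depends both on the sampling distribution and on pruning individual points. To see this, let $n\ge2k$ and take the unit-weight points $x_i=\beta^{-i}$, $1\le i\le n$, on a line, with $\beta\ge3$.

*Uniform sampling.* Suppose the centers are drawn uniformly without replacement. Let $x$ be a point that is not a center and is larger than both $c_1$ and $c_{t+1}$. Then $o(x)<x$, so $\delta(o(x),c_{t+1})<x/3<S(x)$, and $x$ is tested. By symmetry, $\mathbb ET\ge(k-1)(n-k)/3$.

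*Pruning whole clusters only.* Suppose a cluster is scanned in full unless all its points can be skipped. This is Theorem 2 of [1] without its Corollary 1. With probability at least $1/2$, the first center is some $x_i$ with $i\ge k$. As $\beta\to\infty$, the next centers are then $x_1,\dots,x_{k-1}$ with probability tending to 1. Each comes from the cluster of $c_1$, which has at least $n-k$ points and must be scanned. The cost is again $\Omega(nk)$.

## 7 Conclusions

For unit weights and $2\le\kappa\le k$, triangle-inequality pruning reduces the worst-case expected number of tests in k-means++ to $\Theta(n\kappa\log k/\log\kappa)$. When $\kappa<k$ and $n\ge\max(k^2,6k)$, no distance-query algorithm with a finite approximation ratio does asymptotically better. In fixed dimension, the weights of the reducer can raise the cost per point to order $W^{d/(d+2)}$. Algorithm 2 replaces this power by a logarithm while sampling exactly.

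The constants have not been optimized, and the bounds are not meant to predict the percentages measured in [1]. A gap of at most $O(\log k)$ remains between Theorems 2 and 6.
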